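\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bLb}{\overline{\mathbf{L}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\btY}{\widetilde{\mathbf{Y}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\SK}{S_{2:K}}
\newcommand{\tLB}{t_{\mathrm{LB}}}
\newcommand{\tUB}{t_{\mathrm{UB}}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Phase Transitions in Multilayer Spectral Graph Clustering
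via a Trace Inequality: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilayer graph can be clustered by averaging its layers and computing the
lowest Laplacian eigenvectors of the average. Chen and Hero stated a phase
transition theorem for this method when arbitrary clusters are joined by random
edges. This paper derives the phase transition from one moment computation and
one trace inequality, with no appeal to random matrix theory or eigenvector
perturbation theory. The argument locates every transition exactly, and it shows
that the original statement needs correction. Its clause at the critical value
is false. We prove all the remaining clauses under an explicit condition that is
also necessary for them. The condition always holds for two clusters and for
stochastic block models, but it can fail for three clusters. For the general
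case we prove a corrected theorem with no added assumption.
\end{abstract}

\section{Introduction}

A multilayer graph records several kinds of relations on one set of nodes.
Multilayer spectral graph clustering (SGC) looks for $K$ clusters common to all
layers. It forms a convex combination of the layer Laplacians and groups the
nodes by their coordinates in the lowest eigenvectors. The basic question is how
much noise between the clusters these eigenvectors can tolerate.

The main theorem of Chen and Hero \cite[Theorem 2]{CH17} answers this question
with a single critical noise level. Below it the eigenvectors are constant on
each cluster, and above it they sum to zero on each cluster. The theorem also
describes the corresponding eigenvalue sum and bounds the critical level. Its
proof imports a random matrix estimate, passes to the limit in a block system of
Lagrange conditions, separates two cases, and compares them by continuity.

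We make two contributions. The first is a short, self-contained proof. With the
noise replaced by its mean, the Laplacian can be diagonalized by inspection. A
moment computation shows that the replacement costs $o(n)$ in norm, and one
inequality then determines the position of the eigenvectors in all regimes at
once. The second is a correction. \emph{The theorem in \cite{CH17} is not true
as printed.} There are in general $K-1$ critical values, both of its lower bounds
can fail when $K\geq3$, and its dichotomy at the critical value fails even for
$K=2$. We prove the assertions that are true in general, determine when the
others hold away from the critical value, and give counterexamples to the rest.

Sec.~\ref{sec_related} discusses earlier work, and Sec.~\ref{sec_model} fixes the
model. Sec.~\ref{sec_thm} states the theorems, Sec.~\ref{sec_ex} gives the
counterexamples, and Sec.~\ref{sec_conc} concludes. The supplementary material
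after the references contains the complete proofs of the theorems.

\section{Related Work}
\label{sec_related}

Chen and Hero studied two arbitrary clusters with random interconnections in
\cite{CH15}, then $K$ clusters in \cite{CH16}, and multiple layers in
\cite{CH17}. The concentration estimate of \cite{CH17} is taken from
\cite{CH16}. Its two-cluster version in \cite{CH15} rests on Lata{\l}a's theorem
and Talagrand's inequality.

The diagonalization we use is the weighted form of the classical Laplacian
spectrum of a join of graphs \cite{Merris}. Wang \emph{et al.} \cite{Wang} use it
to find the transition of two fully coupled networks of equal size. Closest to
our eigenvalue formula is the work of Rapisardi \emph{et al.} \cite{Rapisardi},
who obtain its case $K=2$, with the exact threshold, as a first-order mean-field
approximation. Bhaskara \emph{et al.} \cite{Bhaskara} also compare the Laplacian
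with its mean over the crossing edges. For two equal clusters, under degree and
gap conditions, they prove the stronger conclusion of exact recovery by the
Davis--Kahan theorem and an entrywise analysis.

Our trace inequality adapts the usual proof of Ky Fan's principle \cite{Fan}.
The idea of controlling a subspace by its excess trace appears in the curvature
lemma of Vu and Lei \cite{VuLei}. The form used here needs no gap between the
$K$-th and $(K+1)$-th eigenvalues, which matters because that gap may close once
the first transition is passed. Our norm estimate is an instance of the moment
method. Much sharper estimates are known under stronger hypotheses
\cite{DingJiang,Oliveira}, but we do not need them.

\section{Multilayer Graph Model and Spectral Graph Clustering}
\label{sec_model}

\subsection{Signal and noise}

We work in the block-wise identical noise model of \cite{CH17}. The $n$ nodes are
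divided into $K\geq2$ clusters of sizes $n_1,\ldots,n_K\geq K$, and each of $L$
layers is an undirected graph on these nodes with nonnegative weights. The
within-cluster weights (the signal) are arbitrary. In layer $\ell$, each pair of
nodes from different clusters is independently joined with probability
$p^{(\ell)}$, by an edge whose weight has mean $\overline{W}^{(\ell)}$ and fourth
moment bounded uniformly in $n$. Counting a missing edge as weight zero, these
weights (the noise) are independent with mean
$t^{(\ell)}=p^{(\ell)}\overline{W}^{(\ell)}$.

Limits are taken along a sequence of such models with $K$ and $L$ fixed, $n$
increasing, and $n_{\min}/n_{\max}\to c>0$, where $n_{\min}$ and $n_{\max}$ are
the extreme cluster sizes. We write
\[
d=K-1,\qquad \rmin=n_{\min}/n,\qquad \rmax=n_{\max}/n .
\]
Thus $\rmin$ is bounded away from zero. The spectral and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_j$ is the $j$-th smallest eigenvalue.

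\subsection{Clustering via convex layer aggregation}

Let $\bw=(w_1,\ldots,w_L)$ be nonnegative with sum one, and combine the layers
with these weights. Suppressing $\bw$ in the notation, let $\bL$ be the Laplacian
of the combined graph, $\bL_k$ the Laplacian of its subgraph on cluster $k$, and
$t=\sum_\ell w_\ell t^{(\ell)}$ the aggregated noise level. Call
$\bX\in\mathbb{R}^{n\times d}$ \emph{feasible} if $\bX^T\bX=\bI$ and
$\bX^T\bone_n=\bzero$. SGC clusters the rows of a minimizer $\bY$ in
\begin{equation}
\label{eq_min}
\SK(\bL):=\sum_{j=2}^K\lambda_j(\bL)
=\min_{\bX\text{ feasible}}\trace(\bX^T\bL\bX).
\end{equation}
Our results hold for every minimizer. The rows of $\bY$ in cluster $k$ form the
block $\bY_k$.

Let $\bP$ be the orthogonal projection onto the $d$-dimensional space of vectors
that are constant on each cluster and orthogonal to $\bone_n$. We measure
separability by
\begin{equation}
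q=\|\bP\bY\|_F^2=\sum_{k=1}^K\frac{\|\bY_k^T\bone_{n_k}\|^2}{n_k}\in[0,d].
\end{equation}
The columns of $\bY$ are constant on every cluster exactly when $q=d$. They sum
to zero on every cluster exactly when $q=0$.

The identities in \cite{CH17} are limit statements, with matrices converging in
spectral norm. Accordingly, we say that $\bY$ has a property \emph{in the limit}
if $\|\bY-\btY\|\to0$ for feasible matrices $\btY$ that have the property
exactly. In particular, cluster sums are measured on their natural scale
$\sqrt{n_k}$; Sec.~\ref{sec_crit} returns to this point.

\section{Performance Analysis of Multilayer Spectral Graph Clustering}
\label{sec_thm}

This section states three theorems. Theorem~\ref{thm_exact} computes $\SK(\bL)$
and $q$. Theorem~\ref{thm_CH} reads off the assertions of \cite{CH17}, and
Theorem~\ref{thm_cond} shows that the one condition it uses cannot be weakened.

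\subsection{Exact location of the phase transitions}

Pool the eigenvalues of all clusters. As $(k,j)$ ranges over $1\leq k\leq K$ and
$2\leq j\leq n_k$, let
\[
\theta_1\leq\cdots\leq\theta_{n-K}\ \text{ list }\ \frac{\lambda_j(\bL_k)}{n_k},
\qquad
\mu_1\leq\cdots\leq\mu_{n-K}\ \text{ list }\
\frac{n_k}{n}\Big(\frac{\lambda_j(\bL_k)}{n_k}-t\Big).
\]
The two lists are sorted separately.

\begin{thm}[exact phase transitions]
\label{thm_exact}
Let $r$ be the number of indices $i\leq d$ with $\theta_i<t$, and put
$M=\sum_{i\leq r}\mu_i$ and $g=\rmin\min_{i\leq d}|\theta_i-t|$. There are random
variables $\varepsilon_n$, determined by the noise alone and tending to $0$ almost
surely, such that for every signal and every $\bw$:

\textnormal{(a)} $\big|\SK(\bL)/n-dt-M\big|\leq d\,\varepsilon_n$;

\textnormal{(b)} $g\,\big|q-(d-r)\big|\leq2d\,\varepsilon_n$.
\end{thm}

Thus the critical values are $\theta_1,\ldots,\theta_d$. Each time $t$ passes one
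of them, the span of $\bY$ loses one cluster-wise constant direction. Full
separability ends at $\theta_1=\min_k\lambda_2(\bL_k)/n_k$.

\subsection{The theorem of Chen and Hero}

The statement in \cite{CH17} uses the quantities
\[
c^*=\min_k\frac{\SK(\bL_k)}{n},\qquad
\tLB=\frac{c^*}{d\rmax},\qquad \tUB=\frac{c^*}{d\rmin}.
\]
We also need $c^\circ$, the sum of the $d$ smallest numbers $\lambda_j(\bL_k)/n$
over all pairs $(k,j)$ above. Clearly $c^\circ\leq c^*$. Consider the condition
\begin{equation}
\label{eq_C}
\max\{\theta_d,\tLB\}\leq\theta_1+o(1). \tag{C}
\end{equation}
In statements about $\bY$, a strict inequality between $t$ and a critical value
means that their difference stays bounded away from zero.

\begin{thm}[block-wise identical noise]
\label{thm_CH}
Let $t^*=\theta_1$. The following hold almost surely. Only the three assertions
marked $\dagger$ assume \eqref{eq_C}.

\textnormal{(a)} If $t\leq t^*+o(1)$, then $\SK(\bL)/n=dt+o(1)$. If $t>t^*$, then
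\[
c^*+d(1-\rmax)t-o(1)\ \overset{\dagger}{\leq}\ \frac{\SK(\bL)}{n}
\ \leq\ c^*+d(1-\rmin)t+o(1).
\]
For $c=1$, both bounds equal $c^*+\frac{(K-1)^2}{K}t+o(1)$.

\textnormal{(b)} If $t<t^*$, then in the limit
$\bY_k=[v_1^k\bone_{n_k},\ldots,v_d^k\bone_{n_k}]$ for all $k$, and:
\begin{itemize}
\item[] \textnormal{(b-1)} every column is constant on every cluster;
\item[] \textnormal{(b-2)} for each $j$, the constants $v_j^k$ take both signs and
$\sum_kn_kv_j^k=0$;
\item[] \textnormal{(b-3)} distinct columns have distinct sign patterns, and for
$i\neq j$ the products $v_i^kv_j^k$ either all vanish or take both signs.
\end{itemize}
$(\dagger)$ If $t>t^*$, then in the limit $\bY_k^T\bone_{n_k}=\bzero$ for all $k$.

\textnormal{(c)} $\tLB-o(1)\overset{\dagger}{\leq}t^*\leq\tUB$, and
$\tLB=(1-o(1))\tUB$ when $c=1$.

\textnormal{(d)} Without \eqref{eq_C}, the marked assertions take the following
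form. For $t>\theta_d$, the lower bound in \textnormal{(a)} holds with $c^\circ$
in place of $c^*$, and in the limit $\bY_k^T\bone_{n_k}=\bzero$ for all $k$.
Moreover,
\[
\frac{c^\circ}{d\rmax}\leq\frac{\theta_1+\cdots+\theta_d}{d}
\leq\frac{c^\circ}{d\rmin}.
\]
\end{thm}

Parts (a)--(c) contain every clause of \cite[Theorem 2]{CH17} except one. That
clause says that at $t=t^*$ each $\bY_k$ has one of the two forms in (b), and
Sec.~\ref{sec_crit} disproves it.

\subsection{Condition for the original statement to hold}

\begin{thm}[scope of the condition]
\label{thm_cond}
\textnormal{(a)} Condition \eqref{eq_C} holds if
$\lambda_K(\bL_k)-\lambda_2(\bL_k)=o(n)$ for a cluster $k$ attaining $\theta_1$.
In particular, it always holds for $K=2$.

\textnormal{(b)} Suppose that in each layer $\ell$ the within-cluster weights are
independent, with bounded fourth moments and mean $a_k^{(\ell)}$ in cluster $k$.
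Then almost surely \eqref{eq_C} holds and
$\theta_1=\min_k\sum_\ell w_\ell a_k^{(\ell)}+o(1)$.

\textnormal{(c)} Conversely, fix $\bw$ and a sequence of signals for which
$\theta_1,\ldots,\theta_d$ converge. If some number $t^*\geq0$ makes parts
\textnormal{(b)} and \textnormal{(c)} of Theorem~\ref{thm_CH} true for all noise
levels $t>0$, then $t^*=\lim\theta_1$ and \eqref{eq_C} holds.
\end{thm}

Part (b) allows the layers to be correlated. It covers the synthetic graphs
simulated in \cite{CH17}, which explains why those experiments agree with the
original statement.

\section{Counterexamples}
\label{sec_ex}

All examples have one layer, and noise edges of weight one with probability $t$.

\subsection{Failure of the single threshold and of the lower bounds}

Let $H(a)$, $0<a\leq1$, be the graph on $m$ nodes, $m$ even, with weight $1$
inside each of two equal halves and weight $a$ between them. Its nonzero Laplacian
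eigenvalues are $am$, once, and $(1+a)m/2$, repeated $m-2$ times. In the next two
examples $K=3$, $c^*=4/15$ and $\tLB=\tUB=2/5$.

\emph{Example 1.} For the clusters $H(1/5),H(1),H(1)$ we have $\theta_1=1/5$ and
$\theta_2=3/5$. Theorem~\ref{thm_exact} gives $q\to1$ for every $t$ between these
values. The two regimes of \cite{CH17} require $q\to2$ or $q\to0$, so no single
critical value exists.

\emph{Example 2.} For the clusters $H(1/5),H(1/5),H(1)$ we have
$\theta_1=\theta_2=1/5$. There is one transition, but it occurs at $\tLB/2$. For
all $t>1/5$ we get $q\to0$ and $\SK(\bL)/n\to2/15+4t/3$, which is below the
asserted $4/15+4t/3$. So the criterion $t<\tLB$, on which the reliability test of
\cite{CH17} is based, does not guarantee separability.

These examples correspond to two steps in the proof in \cite{CH17}. Its optimality
condition gives an alternative for each column of $\bY$, but different columns may
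take different alternatives. Also, the minimum of
$\sum_k\trace(\bX_k^T\bL_k\bX_k)$ is evaluated there as if all columns were
supported on one cluster, which produces $c^*$ in place of $c^\circ$.

\subsection{The critical value and the scale of the cluster sums}
\label{sec_crit}

Take three sets $A,B,C$ of $m$ nodes each, with clusters $A\cup B$ and $C$, and let
$t=1/2$. Put weight $n^3$ inside each set and weight $a\leq1$ between $A$ and $B$.
Then $K=2$ and $\theta_1=a$. The unit vectors that are orthogonal to $\bone_n$ and
constant on each set form the circle
\[
\bx=\alpha\,\frac{\bone_A+\bone_B-2\cdot\bone_C}{\sqrt{6m}}
+\beta\,\frac{\bone_A-\bone_B}{\sqrt{2m}},\qquad\alpha^2+\beta^2=1 .
\]
Let $\xi_A=(e_A-m^2/2)/(2m)$, where $e_A$ counts the edges between $A$ and $C$, and
define $\xi_B$ likewise. Summing over edges gives
\begin{equation}
\label{eq_form}
\bx^T\bL\bx=nt+2m(a-t)\beta^2
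+\xi_A(\sqrt3\alpha+\beta)^2+\xi_B(\sqrt3\alpha-\beta)^2 .
\end{equation}
The edges of weight $n^3$ contribute $n^3m\boldsymbol{\Pi}$ to $\bL$, where
$\boldsymbol{\Pi}$ projects onto the vectors with zero sum on each set. The other
edges contribute a positive semidefinite matrix of norm at most $n$. Hence a
minimizer $\by$ of \eqref{eq_min} has $n^3m\|\boldsymbol{\Pi}\by\|^2\leq n$. It is
therefore within $O(n^{-3/2})$ of a point $(\alpha,\beta)$ of the circle, and this
point minimizes \eqref{eq_form} up to $O(n^{-1/2})$.

\emph{Example 3.} Let $a=1/2$, so that $t=t^*$. The pair $(\xi_A,\xi_B)$ converges
in law to two independent nondegenerate Gaussians. In the limiting form, the
coefficient $2\sqrt3(\xi_A-\xi_B)$ of $\alpha\beta$ is almost surely nonzero, so
the minimizer is unique up to sign and has $\alpha\beta\neq0$. By continuity,
$q=\alpha^2+o(1)$ converges in law to a variable lying strictly between $0$ and
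$1$. On the first cluster, $\by$ is thus neither constant nor of zero sum in the
limit.

\emph{Example 4.} Let $a=1/4$, and let $A$ consist of the $m$ nodes of the first
cluster with the most neighbors in $C$. These neighbor counts are independent
binomials before sorting. So, in probability, $\xi_A+\xi_B$ is bounded and
$\xi_A-\xi_B$ has order $\sqrt m$. The form \eqref{eq_form} then has an eigenvalue
gap of order $m$, and its minimizer has $|\alpha|$ of order $m^{-1/2}$. The error
$O(n^{-1/2})$ in the minimum changes $|\alpha|$ by only $O(n^{-3/4})$. The sum of
$\by$ over the first cluster, $\alpha\sqrt{2m/3}+o(1)$, therefore has order one,
although $t>t^*$. For arbitrary signals, then, the conclusion
$\bY_k^T\bone_{n_k}=o(\sqrt{n_k})$ cannot be replaced by $o(1)$. This signal
depends on the noise, which our theorems allow. We make no claim about an $o(1)$
bound for signals independent of the noise.

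\section{Conclusion}
\label{sec_conc}

Under block-wise identical noise, the phase transitions of multilayer SGC are the
eigenvalue crossings of a weighted join of the clusters. A moment computation and
a trace inequality transfer them to the random graph. Away from the critical value
this proves the theorem of \cite{CH17} in the cases where it is true and corrects
it in the others. For every signal, the threshold for full separability is
$\min_k\lambda_2(\bL_k)/n_k$.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm_exact}}

\begin{lemma}
\label{lem}
For each $n$, let $\bN$ be a symmetric $n\times n$ matrix with zero diagonal. Let
its entries above the diagonal be independent and centered, with fourth moments
bounded uniformly in $n$. Then $\|\diag(\bN\bone_n)-\bN\|=o(n)$ almost surely.
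\end{lemma}

\begin{proof}
Put $R_u=\sum_vN_{uv}^2$ and $H_u=\sum_{v\neq z}N_{uv}N_{uz}$, and let $\bG$ be the
off-diagonal part of $\bN^2$. Then
\[
(\bN\bone_n)_u^2=R_u+H_u,\qquad
\|\bN\|^2=\|\bN^2\|\leq\max_uR_u+\|\bG\|_F .
\]
So it suffices to show that $\max_uR_u$, $\max_u|H_u|$ and $\|\bG\|_F$ are
$o(n^2)$.

Each $R_u$ has mean and variance $O(n)$. The monomials of $H_u^4$ have degree eight
and all exponents at most four. Those with an exponent one have mean zero, and the
others involve at most four entries of row $u$. Hence $\E H_u^4=O(n^4)$. For
$u\neq v$, the entry $G_{uv}=\sum_{z\neq u,v}N_{uz}N_{zv}$ is a sum of independent
centered terms with bounded fourth moments, so $\E G_{uv}^4=O(n^2)$. By
Cauchy--Schwarz, $\E\|\bG\|_F^4\leq n^2\sum_{u,v}\E G_{uv}^4=O(n^6)$. Altogether,
\[
\E\bigg[\sum_u\Big(\frac{R_u-\E R_u}{n^2}\Big)^2
+\sum_u\Big(\frac{H_u}{n^2}\Big)^4
+\Big(\frac{\|\bG\|_F}{n^2}\Big)^4\bigg]=O(n^{-2}).
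\]
The bracket is therefore almost surely summable over $n$, and so tends to zero.
\end{proof}

\emph{Removing the noise.} Let $\bLb$ be the Laplacian obtained from $\bL$ by giving
every between-cluster pair the weight $t$. Let $\bN^{(\ell)}$ hold the centered
noise weights of layer $\ell$, with zeros inside the clusters, and put
\[
\varepsilon_n=\frac1n\max_\ell\big\|\diag(\bN^{(\ell)}\bone_n)-\bN^{(\ell)}\big\|.
\]
By Lemma~\ref{lem}, $\varepsilon_n\to0$ almost surely. Since $\bL-\bLb$ is a convex
combination of the matrices in this maximum, every feasible $\bX$ satisfies
\begin{equation}
\label{eq_close}
\big|\trace(\bX^T\bL\bX)-\trace(\bX^T\bLb\bX)\big|\leq nd\,\varepsilon_n .
\end{equation}

\emph{Part (a).} If $\bx\perp\bone_n$ has blocks $\bx_k$, then the $k$-th block of
$\bLb\bx$ is
\[
\bL_k\bx_k+t(n-n_k)\bx_k+t\,(\bone_{n_k}^T\bx_k)\bone_{n_k}.
\]
Thus $\bLb/n-t\bI$ vanishes on the range of $\bP$. An eigenvector of $\bL_k$
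orthogonal to $\bone_{n_k}$, extended by zeros, is an eigenvector of $\bLb/n-t\bI$
with eigenvalue $(\lambda_j(\bL_k)-n_kt)/n$. This gives orthonormal eigenvectors
$\mathbf{z}_1,\ldots,\mathbf{z}_{n-K}$ with eigenvalues $\mu_1,\ldots,\mu_{n-K}$.
Together with the range of $\bP$, they span $\bone_n^\perp$.

The number of negative $\mu_i$ equals the number of $\theta_i$ below $t$. So the $d$
smallest eigenvalues of $\bLb/n-t\bI$ on $\bone_n^\perp$ are $\mu_1,\ldots,\mu_r$
and $d-r$ zeros, and $\SK(\bLb)/n=dt+M$. Taking minima in \eqref{eq_close}
proves (a).

\emph{Part (b).} Assume $g>0$, and put $q_i=\|\bY^T\mathbf{z}_i\|^2\in[0,1]$. Then
$q+\sum_iq_i=d$. By \eqref{eq_close} and (a),
$\sum_i\mu_iq_i=\trace(\bY^T\bLb\bY)/n-dt\leq M+2d\varepsilon_n$. Let $s$ be any
number with $\mu_i\leq s$ for $i\leq r$ and $\mu_i\geq s$ for $i>r$. Then
\begin{equation}
\label{eq_key}
2d\,\varepsilon_n\ \geq\ \sum_{i\leq r}\mu_i(q_i-1)+\sum_{i>r}\mu_iq_i
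\ \geq\ s\Big(\sum_iq_i-r\Big)\ =\ s\,(d-r-q).
\end{equation}
If $r<d$, every $\theta_i$ is at distance at least $g/\rmin$ from $t$. Hence
$\mu_i\leq-g$ for $i\leq r$ and $\mu_i\geq g$ for $i>r$, and the choices $s=\pm g$
give (b). If $r=d$, then $\theta_d\leq t-g/\rmin$, so $\mu_d\leq-g$. The choice
$s=\mu_d$ gives $gq\leq2d\varepsilon_n$, which is (b). \qed

\subsection{Proof of Theorem \ref{thm_CH}}

\emph{Eigenvalues.} By Theorem~\ref{thm_exact}(a), $\SK(\bL)/n=dt+M+o(1)$. Every
$\mu_i$ is at least $-\rmax\max\{t-\theta_1,0\}$. Also, $M$ is at most zero and at
most the sum of any $d$ of the $\mu_i$. Choosing those with $j=2,\ldots,K$ in a
cluster attaining $c^*$, we obtain
\[
-d\rmax\max\{t-\theta_1,0\}\ \leq\ M\ \leq\ \min\{0,\ c^*-d\rmin t\}.
\]
This gives the unmarked assertions of (a). It also gives the marked one, because
\eqref{eq_C} implies $d\rmax\theta_1\geq c^*-o(1)$. If $c=1$, then $\rmin$ and
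$\rmax$ tend to $1/K$, and $t$ is bounded by the moment assumption, so the two
bounds agree. If $t>\theta_d$, then $r=d$ and $M\geq c^\circ-d\rmax t$, as claimed
in (d).

\emph{Eigenvectors.} If $t<\theta_1$, Theorem~\ref{thm_exact}(b) gives $q\to d$, and
we put $\bZ=\bP\bY$. If $t>\theta_d$, it gives $q\to0$, and we put
$\bZ=\bY-\bP\bY$. In both cases $\|\bY-\bZ\|_F\to0$, so $\bZ^T\bZ\to\bI$. For large
$n$ the matrix $\btY=\bZ(\bZ^T\bZ)^{-1/2}$ is therefore feasible, and
$\|\bY-\btY\|\to0$.

In the first case the columns of $\btY$ are constant on each cluster, which is
(b-1). They are nonzero and orthogonal to $\bone_n$, which gives (b-2), and they
are orthogonal to each other, which gives (b-3). In the second case they sum to
zero on each cluster, as claimed in (d). Under \eqref{eq_C}, the second case
applies whenever $t>t^*$.

\emph{Critical values.} For every $k$ we have
$\theta_1\leq\lambda_2(\bL_k)/n_k\leq\SK(\bL_k)/(dn_{\min})$, so $t^*\leq\tUB$. The
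lower bound in (c) is part of \eqref{eq_C}, and $\tLB=(n_{\min}/n_{\max})\tUB$.
Finally, $\lambda_j(\bL_k)/n_k$ lies between $\lambda_j(\bL_k)/n_{\max}$ and
$\lambda_j(\bL_k)/n_{\min}$. Summing the $d$ smallest terms of each of these three
lists completes (d). \qed

\subsection{Proof of Theorem \ref{thm_cond}}

(a) For every $k$, both $\theta_d$ and $\tLB$ are at most $\lambda_K(\bL_k)/n_k$. For
the given cluster this is $\theta_1+o(1)$.

(b) Put $a_k=\sum_\ell w_\ell a_k^{(\ell)}$. Lemma~\ref{lem}, applied to the centered
within-cluster weights of each layer, gives
$\|\bL_k-a_k(n_k\bI-\bone_{n_k}\bone_{n_k}^T)\|=o(n)$ almost surely. Restricting to
$\bone_{n_k}^\perp$ shows that $\lambda_j(\bL_k)/n_k=a_k+o(1)$ for all $j\geq2$, and
(a) applies.

(c) Let $t>0$ differ from $t^*$ and from the limits of $\theta_1,\ldots,\theta_d$. By
Theorem~\ref{thm_exact}(b), $q$ tends to the number of these limits that exceed
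$t$. By hypothesis, $q$ tends to $d$ if $t<t^*$ and to $0$ if $t>t^*$. If one of the
limits differed from $t^*$, a level $t$ strictly between the two would give a
contradiction. So all the limits equal $t^*$. Together with the assumed bound
$\tLB\leq t^*+o(1)$, this gives \eqref{eq_C}. \qed

\end{document}
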